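\documentclass[final]{IEEEtran}
\usepackage{amsmath, amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tcr}{\tau_{\mathrm{cr}}}

\title{Simulation-free Estimation of Critical Clearing Time in Lossless Networks, with Two-Sided Bounds for Moderately Loaded Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lower bound on the critical clearing time (CCT) that needs no simulation is useful for contingency screening only if it is not too conservative. We derive a new bound for lossless structure-preserving networks with fixed voltage magnitudes. It comes from the energy balance of the faulted network and requires no matrix inequality to be feasible. It covers simultaneous faults, and also permanent ones when the post-fault network has an equilibrium with line angles below $\pi/2$. For a line that trips and recloses, we obtain a closed form that is evaluated by a sparse linear solve. If the flow on that line is moderate, the same formula with another constant bounds the true CCT from above. If the remaining network is also stiff, the lower bound is within an explicit factor of the true CCT. The constants do not depend on network size, inertia or damping. For the same line faults, we strictly enlarge every bound given by the certificate of Vu, Al Araifi, El Moursi and Turitsyn. The gain is unbounded under light loading in every network, and under light damping in every network of generators. On their three test systems, the certified times $1.06$~s, $0.2376$~s and $0.1175$~s become $7.3$~s, $\infty$ and $\infty$.
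\end{abstract}

\section{Introduction}

A system operator has to know, for each credible fault, how long the fault may last before the grid loses synchronism. This duration is the critical clearing time (CCT). It can be found by repeated time-domain simulation, but the list of contingencies is long and most of them turn out to be harmless. Inexpensive tests that discard the harmless cases with certainty are therefore valuable.

Direct methods replace the post-fault simulation by a comparison of the energy at clearing with a critical level \cite{BergenHill,Chiang}. Backhaus \emph{et al.} \cite{Backhaus} obtained a safe level from convex programs by keeping the line angles below $\pi/2$, and Chertkov \cite{Chertkov} recently wrote this level as a minimum over the faces of the corresponding polytope. Other post-fault certificates use the Lyapunov Functions Family (LFF) \cite{LFF} or moment relaxations \cite{Josz}. To produce a clearing time, all of these need the state at clearing, which is normally found by integrating the fault-on dynamics.

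Fewer methods avoid that step. The equal-area criterion does so for one undamped machine \cite{Kundur}. Roberts \emph{et al.} \cite{Roberts} derive a formula for networks from an approximation of the fault-on motion. Zhang and Gan \cite{ZhangGan} bound the largest rotor angle difference in a reduced network, assuming uniform damping and a decreasing angular speed after clearing. The multimachine clearing-time margin in \cite{Mester} is described there as heuristic. The work closest to ours is that of Vu, Al Araifi, El Moursi and Turitsyn \cite{Vu}, together with its quadratic variant \cite{Robust}. They solve a linear matrix inequality (LMI) for a Lyapunov function $V$ whose growth rate during the fault is at most $1/(2\gamma)$. The CCT is then at least $2\gamma(V_{\min}-V(x_{pre}))$.

This certificate has two weaknesses. It treats the fault as an arbitrary input as large as the capacity of the line, so it ignores how much power the line was carrying. It must also guard against inputs in resonance with the network, so it depends on damping even when the CCT hardly does. In addition, to our knowledge, none of the simulation-free network estimates above comes with a bound on its own conservatism.

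The aim of this paper is to address these points for lossless networks with fixed voltage magnitudes. We use the fact that a faulted network can only spend the potential energy that its own motion releases. This confines the fault-on trajectory to an explicit convex set and leads to three results.
\begin{itemize}
\item Theorem~\ref{th:main} bounds the CCT from below for arbitrary fault-on couplings and injections. The post-fault equilibrium must have line angles below $\pi/2$, and the bound is positive whenever the pre-fault state lies below a critical energy.
\item Theorem~\ref{th:two} concerns a line that trips and recloses. One explicit function gives a lower bound on the CCT and, under the loading condition \eqref{eq:load}, an upper bound. Under a further stiffness condition, the lower bound is accurate up to a factor independent of size, inertia and damping.
\item Theorem~\ref{th:comp} strictly enlarges every bound certified by \cite{Vu} for such a fault. It identifies regimes in which the gain is unbounded, and cases in which our bound is asymptotically exact.
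\end{itemize}

Section~\ref{sec:model} introduces the model and the post-fault certificate. Section~\ref{sec:main} states the main results, and Section~\ref{sec:num} applies them to the test systems of \cite{Vu}. Section~\ref{sec:concl} discusses what remains open. The proofs are in the Appendix.

\section{Convexified Energy Approach for Transient Stability}
\label{sec:model}

This section fixes the post-fault model and the set of fault-cleared states that we accept as safe. We use the structure-preserving model \cite{BergenHill} on a connected graph with line set $\mathcal E$:
\begin{equation}\label{eq:model}
m_k\ddot\delta_k+d_k\dot\delta_k+\sum_{j\in\mathcal N_k}a_{kj}\sin(\delta_k-\delta_j)=P_k .
\end{equation}
Here $a_{kj}>0$ and $d_k>0$, while $m_k>0$ at generators and $m_k=0$ at loads. Let $M=\mathrm{diag}(m_k)$, $D=\mathrm{diag}(d_k)$ and $\|z\|_A^2=z^TAz$. Each line $e=\{k,j\}$ has an orientation and an incidence vector $b_e$, and we write $z_e=b_e^Tz=z_k-z_j$. As in \cite{Vu}, we assume throughout that \eqref{eq:model} has an equilibrium $\delta^*$ with $|\delta_e^*|\le\lambda<\pi/2$ on all lines.

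Put $x=\delta-\delta^*$ and
\begin{align*}
g_e(z)&=\cos\delta_e^*-\cos(\delta_e^*+z)-z\sin\delta_e^*,\\
U(x)&=\textstyle\sum_e a_eg_e(x_e),\qquad K=\tfrac12\|\dot x\|_M^2 .
\end{align*}
Then \eqref{eq:model} reads $M\ddot x+D\dot x+\nabla U(x)=0$, and the energy $W=K+U$ satisfies $\dot W=-\|\dot x\|_D^2$. We say that a trajectory \emph{recovers} if $K\to0$ and $x_e\to0$ for all $e$. Angles are real numbers, so a pole slip counts as a failure to recover.

We use the two polytopes of \cite{LFF,Vu}. With the intervals $I_e=[-\pi-2\delta_e^*,\pi-2\delta_e^*]$, they are
\[
\cP=\{x:x_e\in I_e\ \forall e\},\qquad \cQ=\tfrac12\cP .
\]
Thus $\cQ$ is the set where $|\delta_e|\le\pi/2$ for all $e$. The potential $U$ is convex on $\cQ$, but in general not on $\cP$. Let $\hat g_e$ be the largest convex function below $g_e$ on $I_e$, and let
\[
\chi_e=2\cos\delta_e^*-(\pi-2|\delta_e^*|)\sin|\delta_e^*| .
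\]
This number is positive and decreases with $|\delta_e^*|$.

\begin{lemma}\label{lem:g}
For $z\in I_e$ we have $g_e'(z)^2\le2g_e(z)$ and
\begin{equation}\label{eq:g}
g_e(z)\ge\hat g_e(z)\ge2g_e(z/2)\ge\tfrac16z^2\cos\delta_e^* .
\end{equation}
At interior points $z\ne0$, $zg_e'(z)>0$. At the two endpoints $\hat g_e=g_e$, and the smaller of the two values is $\chi_e$.
\end{lemma}

Define the critical energy
\begin{equation}\label{eq:Wc}
W_c=\min_{x\in\partial\cP}\sum_ea_e\hat g_e(x_e).
\end{equation}
It is found from $2|\mathcal E|$ convex programs, one per face. It is shared by all contingencies with the same post-fault system.

\begin{lemma}\label{lem:roa}
A post-fault trajectory recovers if it starts with $x\in\cP$ and $W<W_c$, or if it stays in $\cQ$ forever. Moreover,
\[
W_c\ge2\min_{\partial\cQ}U,\qquad W_c\ge\min_ea_e\chi_e,
\]
and $W_c\le a_e\chi_e$ for every bridge $e$.
\end{lemma}

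Both lemmas are proved in Appendix~\ref{app:roa}.

\begin{remark}
The invariance argument behind Lemma~\ref{lem:roa} is classical, and minimization face by face appears in \cite{Backhaus,LFF,Chertkov}. The level certified in \cite{Chertkov} is $\min_{\partial\cQ}U$, and it also keeps the line angles below $\pi/2$. When only recovery is required, \eqref{eq:Wc} at least doubles that level with the same number of convex programs.
\end{remark}

\section{Contingency Screening from the Fault-on Energy Balance}
\label{sec:main}

The fault starts at time $0$ from a point $x^0\in\cP$, with the generators at rest. While it lasts, the couplings and injections in \eqref{eq:model} take arbitrary constant values $a_e^F\ge0$ and $P_k^F$. Several lines may thus be lost together. A line that is lost permanently is left out of $\mathcal E$ and affects only $x^0$. The fault-on dynamics is
\begin{equation}\label{eq:fault}
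M\ddot x+D\dot x+\nabla G(x)=q,
\end{equation}
where $G(x)=\sum_ea_e^Fg_e(x_e)$ and $q=P^F-\sum_ea_e^F\sin\delta_e^*\,b_e$. The CCT $\tcr$ is the supremum of the times $t$ such that the system recovers for every clearing time in $[0,t]$.

\subsection{Confining the Fault-on Dynamics}

Let $N(s)=\int_0^s\|\dot x\|_D^2$ be the dissipated energy. Multiplying \eqref{eq:fault} by $\dot x^T$ and integrating gives
\begin{equation}\label{eq:balance}
K+N=R(x):=q^T(x-x^0)-G(x)+G(x^0).
\end{equation}
Reaching $x$ within time $t$ dissipates at least $\|x-x^0\|_D^2/t$. The kinetic energy at $x\in\cP$ is therefore at most
\begin{align*}
\Gamma_t(x)={}&q^T(x-x^0)+G(x^0)\\
&-\textstyle\sum_ea_e^F\hat g_e(x_e)-\|x-x^0\|_D^2/t ,
\end{align*}
which is a concave function of $x$. This speed limit in turn bounds the distance travelled. Define
\begin{align*}
\psi_t(r)&=\max\{\Gamma_t(x):x\in\cP,\ \|x-x^0\|_M\le r\},\\
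\rho(t)&=\sup\Big\{\rho\ge0:\int_0^\rho\frac{dr}{\sqrt{2\psi_t(r)}}\le t\Big\},\\
\cX_t&=\{x\in\cP:\Gamma_t(x)\ge0,\ \|x-x^0\|_M\le\rho(t)\},
\end{align*}
with $1/0=\infty$. Note that $\psi_t(r)\ge\Gamma_t(x^0)\ge0$. The set $\cX_t$ is compact and convex, contains $x^0$, and grows with $t$.

\begin{lemma}\label{lem:tube}
If $s\le t$ and the fault-on trajectory lies in $\cP$ during $[0,s]$, then $x(s)\in\cX_t$.
\end{lemma}

\subsection{Lower Bound on the Critical Clearing Time}

By \eqref{eq:balance}, the post-fault energy along the fault-on trajectory is $W=U+R-N$. Its worst case over $\cX_t$ is at most
\begin{equation}\label{eq:Wbar}
\overline W(t)=\max_{x\in\cX_t}\big\{U(x)+R(x)-\|x-x^0\|_D^2/t\big\},
\end{equation}
which is nondecreasing in $t$. Lemma~\ref{lem:tube} and the following certificate are proved in Appendix~\ref{app:main}.

\begin{theorem}\label{th:main}
For every fault \eqref{eq:fault} with $x^0\in\cP$ and $U(x^0)<W_c$,
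\[
\tcr\ \ge\ \tau^*:=\sup\{t>0:\overline W(t)<W_c\}\ >\ 0 .
\]
\end{theorem}

\begin{remark}
The test $\overline W(t)<W_c$ uses only static convex programs. Each value of $\psi_t$ is such a program. Since $\psi_t$ is nondecreasing, its values on a grid give a rigorous upper bound on $\rho(t)$. The objective in \eqref{eq:Wbar} is concave except for the terms $(a_e-a_e^F)g_e(x_e)$ of the faulted lines. On an interval of length $h$, the midpoint tangent of $g_e$ raised by $h^2/8$ lies above $g_e$, with error at most $h^2/4$. For one lost line $e$, $\lceil2\pi/h\rceil$ programs thus bound the maximum from above to within $a_eh^2/4$. For many lost lines, concave majorants of these terms give a safe bound from one program.
\end{remark}

\subsection{Closed-form Bounds and Their Accuracy}

By a \emph{line fault} we mean the basic contingency of \cite{Vu}: the system starts at $x^0=0$, one line $\ell=\{u,v\}$ is removed and later restored, and the injections do not change. Orient $\ell$ so that $\theta=\delta_\ell^*\ge0$, and write
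\[
a=a_\ell,\quad b=b_\ell,\quad p=a\sin\theta,\quad y=x_u-x_v .
\]
Then $q=pb$, where $p$ is the interrupted flow. If $p=0$, then $\cX_t=\{0\}$ and $\tau^*=\infty$, so we assume $p>0$. Now $R=py-G$, and along the fault-on trajectory
\begin{equation}\label{eq:ea}
K+N+G=py,\qquad W=\phi(y)-N,
\end{equation}
where $\phi(y)=U+R=a[\cos\theta-\cos(\theta+y)]$. As in the equal-area criterion, one angle controls the energy. Define the critical swing $y_c\in(0,\pi-2\theta]$ by
\[
\phi(y_c)=\min\{W_c,\,2a\cos\theta\}.
\]
Since $\phi(y)\le ay$ for $y\ge0$, Lemma~\ref{lem:roa} gives
\begin{equation}\label{eq:yc}
y_c\ge\min_ea_e\chi_e/a .
\end{equation}
So $y_c$ is bounded below in terms of $\lambda$ and the ratios of line capacities alone.

The rest of the network enters through the function
\begin{equation}\label{eq:Z}
Z(t)=b^T\Big(L+\frac{2D}{t}+\frac{M}{t^2}\Big)^{-1}b,
\end{equation}
where $L=\frac13\sum_{e\ne\ell}a_e\cos\delta_e^*\,b_eb_e^T$. This is the effective resistance \cite{Doyle} between $u$ and $v$ when the surviving lines have the conductances in $L$ and each bus is grounded through the conductance $2d_k/t+m_k/t^2$. It is continuous and increasing, with $Z(0^+)=0$. Set
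\[
T(\eta)=\sup\{t>0:pZ(t)<\eta\}\in(0,\infty]
\]
and $c_0=1+\cosh1<2.544$. Finally, in each of the one or two components of the surviving network, take the largest effective resistance between two buses, with the conductances in $L$. Let $\Omega$ be the sum of these numbers.

\begin{theorem}\label{th:two}
The following hold for every line fault.
\begin{itemize}
\item[(a)] If the fault-on trajectory is in the interior of $\cP$ during $[0,t]$, then
\[
\frac{\cos\lambda}{8}\,pZ(t)\le\max_{s\le t}y(s)\le c_0\,pZ(t).
\]
\item[(b)] $T(y_c/c_0)\le\tau^*\le\tcr$.
\item[(c)] If the interrupted flow satisfies
\begin{equation}\label{eq:load}
2\pi p\le a_e\chi_e\quad\text{for all }e\ne\ell,
\end{equation}
then $\tcr\le T(16\pi/\cos\lambda)$.
\item[(d)] If \eqref{eq:load} holds and $p\Omega\le y_c/7$, then
\[
T(y_c/c_0)\le\tcr\le\frac{4\pi}{y_c}\,T(y_c/c_0).
\]
These times are finite if and only if $\ell$ is a bridge.
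\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:two}. Part (a) says that one linear solve gives the peak swing of the nonlinear system within a factor $21/\cos\lambda$. Parts (b) and (c) place the true CCT between two values of one function. The gap there is a constant factor in the argument of $T$, which need not be a constant factor in time. Part (d) gives a constant factor in time.

For example, suppose that all capacities are equal and $\lambda=12^\circ$. Then $\chi_e>1.39>2\pi\sin\lambda$, so \eqref{eq:load} holds for every line. Also $y_c>1.76$, so the factor in (d) is below $7.2$.

If $\ell$ is not a bridge, then $Z(t)$ never exceeds the effective resistance $\Omega_{uv}$ between $u$ and $v$ in $L$. Hence, with no further condition,
\begin{equation}\label{eq:inf}
c_0\,p\,\Omega_{uv}<y_c\quad\Longrightarrow\quad\tau^*=\tcr=\infty .
\end{equation}

\subsection{Comparison with the LMI Certificate}

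We first recall the certificate of \cite{Vu} for a line fault. Consider
\begin{equation}\label{eq:forced}
M\ddot x+D\dot x+\textstyle\sum_ea_ef_e(x_e)b_e=a\,b\,w .
\end{equation}
With $f_e=g_e'$, this is the fault-on dynamics when $w=\sin\delta_\ell$ and the post-fault dynamics when $w=0$. Let $\xi$ collect $x$ and the generator speeds. An \emph{LFF certificate} consists of $Q\succeq0$, $\kappa_e\ge0$ and $\gamma>0$ such that
\[
V_f=\tfrac12\xi^TQ\xi+\textstyle\sum_e\kappa_e\int_0^{x_e}f_e
\]
satisfies
\begin{equation}\label{eq:diss}
\dot V_f\le w^2/(2\gamma)
\end{equation}
along \eqref{eq:forced} whenever every $f_e(x_e)$ lies between $\beta x_e$ and $x_e$. Here $\beta=(1-\sin\lambda)/(\pi/2-\lambda)$, and $f_e=g_e'$ meets this condition on $\cQ$. Write $V$ for $V_f$ with $f_e=g_e'$.

Let $V_{\min}$ be the infimum of $V$ on the flow-out boundary of $\cQ$. This consists of the states with $x\in\cQ$ and $|\delta_e|=\pi/2$ for some $e$, subject to $\delta_e\dot\delta_e\ge0$ if $e$ joins two generators. Since $w^2\le1$ and $V(0)=0$, one obtains the bound of \cite{Vu},
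\[
\tcr\ge J:=2\gamma V_{\min}.
\]
The LMI in \cite{Vu} is the means of enforcing \eqref{eq:diss}.\footnote{The derivation in \cite{Vu} uses an identity, $CB=0$ in its notation, that requires inertia at every bus. It also defines flow-out faces only for lines between generators. With load buses, we take the properties just stated as the meaning of the certificate, since they are what its argument needs. Theorems~\ref{th:main} and~\ref{th:two} do not depend on this point.} The certificate of \cite{Robust} has the same form with $\kappa_e=0$. Let $J^*$ be the supremum of $J$ over all LFF certificates.

\begin{theorem}\label{th:comp}
The following hold for every line fault.
\begin{itemize}
\item[(a)] Let $\sigma(t)=\sin\min\{\theta+c_0pZ(t),\pi/2\}$. For every LFF certificate with $J>0$,
\[
\tcr\ge\tau_J:=\sup\Big\{t:\int_0^t\sigma(s)^2ds<J\Big\}>J .
\]
\item[(b)] \emph{Light loading.} Fix the network, let $P=\varepsilon\bar P$ with $\varepsilon\to0$, and take the equilibrium whose line angles tend to zero. Then $J^*$ stays bounded and $\tau^*\to\infty$. If $\ell$ is not a bridge, then $\tau^*=\tcr=\infty$ for small $\varepsilon$. If $\ell$ is a bridge and $a=\min_ea_e$, then $\tau^*/\tcr\to1$.
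\item[(c)] \emph{Light damping.} Let all $m_k>0$, and let $D=\varepsilon\bar D$ with $\varepsilon\to0$ and the other data fixed. Then $J^*\to0$, whereas for every $\varepsilon$
\[
\tau^*\ge\sqrt{2\mu y_c/p},\qquad \mu=\frac{m_um_v}{m_u+m_v}.
\]
For two machines with $d_u/m_u=d_v/m_v$, $\tau^*/\tcr\to1$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:comp}. Because (b) and (c) concern $J^*$, no better choice of Lyapunov function or of $\gamma$ can close these gaps. We do not claim that $\tau^*$ alone exceeds $J$ on every instance, since a weak line far from the fault can make $W_c$ small. The bound $\max\{\tau^*,\tau_J\}$ always does.

These results give a natural order for screening a line fault with clearing time $t$. First test $c_0pZ(t)<y_c$, which costs one sparse linear solve. If that fails, test $\overline W(t)<W_c$, and then $t<\tau_J$. Only the contingencies that fail all three tests are passed to simulation.

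\section{Numerical Illustrations}
\label{sec:num}

We use the data and contingencies of \cite[Sec.~IV]{Vu}. The new entries in Table~\ref{tab} come from evaluating the formulas above.

\begin{table}[ht!]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
System & Bound in \cite{Vu} & This paper & CCT of the model\\
\hline
2-bus & $1.06$ & $7.3$ & at most $8.42$\\
3-generator & $0.2376$ & $\infty$ & $\infty$\\
9-bus & $0.1175$ & $\infty$ & $\infty$\\
\hline
\end{tabular}
\caption{Certified clearing times in seconds}\label{tab}
\end{table}

\subsection{Two-Bus System with a Change of Operating Point}

The post-fault equation is $0.1\ddot\delta+0.15\dot\delta+0.2\sin\delta=0.06$, after the loss angle is absorbed into $\delta$. This is the relative motion of two machines with $m_k=0.2$ and $d_k=0.3$. The pre-fault input is $0.05$ and, following the fault-on equation of \cite{Vu}, it is kept during the fault. The initial angle is $\theta_0=\arcsin0.25$. We find $U(x^0)\approx0.00026$ and $W_c\approx0.2296$.

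Let $z=\delta-\theta_0$. Then $R=0.05z$ and $\|x-x^0\|_D^2\ge0.15z^2$, so $0\le z\le t/3$ on $\cX_t$. The objective in \eqref{eq:Wbar} is at most
\[
U(x^0)+0.2[\cos\theta_0-\cos(\theta_0+z)]-0.01z-0.15z^2/t .
\]
For $t=7.3$, the derivative of this function is concave on the interval and positive at $0$. Its only zero is at $z\approx2.33$, where the function is approximately $0.2286<W_c$. Thus $\tcr\ge7.3$~s.

On the other hand, $z(t)\ge(t-2/3)/3$ during the fault. By $8.42$~s the angle has passed the unstable equilibrium, after which it cannot recover (see the end of Appendix~\ref{app:comp}). Our bound is therefore at least $86\%$ of the true CCT, and the earlier bound is at most $15\%$ of it.

\subsection{Three-Generator System}

The capacities are $a_{12}=0.820$, $a_{13}=1.178$ and $a_{23}=1.330$. The absolute line angles are $0.1588$, $0.0994$ and $0.0594$. For the fault on line $\{1,2\}$, we have $p<0.130$ and $\Omega_{12}<4.83$, so $c_0p\Omega_{12}<1.6$. The estimate $W_c\ge a_{12}\chi_{12}$ from Lemma~\ref{lem:roa} gives $y_c>1.98$. By \eqref{eq:inf}, the system recovers whenever the line is reclosed.

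\subsection{Nine-Bus System}

Here $\lambda=\pi/8$, so $\chi_e>0.94$. The faulted line $\{4,6\}$ has $a=12.42$ and $p<0.08$. The path $4$--$5$--$7$--$8$--$9$--$6$ has capacities $13.39$, $6.98$, $15.41$, $11.04$ and $6.65$, the last being the smallest in the network. Hence $\Omega_{46}<1.71$ and $c_0p\Omega_{46}<0.35$, while $y_c>0.5$ by \eqref{eq:yc}. Again $\tcr=\infty$.

A simulated CCT of $0.25$~s is reported for this line in \cite{Vu}. That value cannot belong to the line-removal model with these data, which is the model for which the bound $0.1175$~s was computed. It presumably reflects a more severe representation of the fault.

\section{Conclusions and Open Directions}
\label{sec:concl}

The fault-on energy balance confines a lossless network to a convex set, and this gives a simulation-free lower bound on the CCT. For line faults, the construction strictly enlarges the LMI-based bound, by an unbounded factor in two natural regimes. Under explicit loading and stiffness conditions, its own conservatism is bounded independently of the size of the network.

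Three limitations remain. The proofs need an exact energy balance, so they do not cover general transfer conductances or voltage dynamics. The level $W_c$ does not depend on where the fault occurs, and a local critical energy could improve $y_c$ when capacities are very unequal. Finally, the accuracy guarantees concern single line faults under \eqref{eq:load}. We have not proved corresponding upper bounds for the other faults covered by Theorem~\ref{th:main}.

\section{Appendix}

\subsection{Proof of the Post-fault Certificate}
\label{app:roa}

\emph{Proof of Lemma~\ref{lem:g}.} For $z\in I_e$ we have $|\delta_e^*+z/2|\le\pi/2$ and $|z|<2\pi$. The sum-to-product formulas give
\begin{align*}
g_e'(z)&=2\cos(\delta_e^*+z/2)\sin(z/2),\\
g_e(z)-2g_e(z/2)&=2\cos(\delta_e^*+z/2)\,[1-\cos(z/2)].
\end{align*}
The first identity proves the claim on $zg_e'(z)$. The function $2g_e-g_e'^2$ vanishes at $0$, and its derivative $2g_e'(1-g_e'')$ is zero or has the sign of $z$. So it is nonnegative on $I_e$.

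The second identity shows that $2g_e(z/2)\le g_e(z)$, with equality at the endpoints. The function $2g_e(z/2)$ is convex on $I_e$, so it lies below $\hat g_e$. In particular $\hat g_e=g_e$ at the endpoints, where the values are $2\cos\delta_e^*-(\pm\pi-2\delta_e^*)\sin\delta_e^*$. The smaller one is $\chi_e$.

The cosine is concave and nonnegative on $[-\pi/2,\pi/2]$. Hence $\cos(\delta_e^*+sz/2)\ge(1-s)\cos\delta_e^*$ for $s\in[0,1]$, and Taylor's formula gives
\[
2g_e(z/2)=\frac{z^2}{2}\int_0^1(1-s)\cos\Big(\delta_e^*+\frac{sz}2\Big)ds\ge\frac{z^2}{6}\cos\delta_e^* .
\]

\emph{Proof of Lemma~\ref{lem:roa}.} By \eqref{eq:g}, the objective in \eqref{eq:Wc} is at least $2U(x/2)$, and $x/2\in\partial\cQ$. Its terms are nonnegative, and a line at an endpoint contributes at least $a_e\chi_e$. This gives both lower bounds. If $e$ is a bridge, a rigid shift of one side brings $x_e$ to either endpoint and leaves the other line angles unchanged. This gives the upper bound.

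On $\partial\cP$ we have $W\ge W_c$, and $W$ does not increase. So in both cases of the lemma the trajectory stays in a set that is compact modulo uniform shifts and on which $x$ is interior to $\cP$. By LaSalle's principle, its limit set consists of trajectories with $\dot x\equiv0$, and hence with $\nabla U=0$. At such a point $0=x^T\nabla U=\sum_ea_ex_eg_e'(x_e)$. Lemma~\ref{lem:g} forces $x_e=0$ for all $e$. \hfill$\blacksquare$

\subsection{Proof of the Clearing-Time Certificate}
\label{app:main}

\emph{Proof of Lemma~\ref{lem:tube}.} For $s'\le s\le t$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\|x(s')-x^0\|_D^2\le s'N(s')\le tN(s').
\end{equation}
With \eqref{eq:balance} and $\hat g_e\le g_e$, this yields $0\le K(s')\le\Gamma_t(x(s'))$.

Let $r(s')=\int_0^{s'}\|\dot x\|_M$. Then $\|x-x^0\|_M\le r$, and so $\dot r=\sqrt{2K}\le\sqrt{2\psi_t(r)}$. For every $\eta>0$, a change of variables gives
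\[
\int_0^{r(s)}\frac{dr}{\sqrt{2\psi_t(r)+\eta}}\le s\le t .
\]
Letting $\eta\downarrow0$, monotone convergence shows that $r(s)\le\rho(t)$. Hence $x(s)\in\cX_t$.

\emph{Proof of Theorem~\ref{th:main}.} Suppose $\overline W(t)<W_c$. If $s\le t$ and the trajectory lies in $\cP$ during $[0,s]$, then \eqref{eq:cs} and Lemma~\ref{lem:tube} give
\[
W(s)=U+R-N\le\overline W(t)<W_c .
\]
In particular $x(s)\notin\partial\cP$. The trajectory therefore cannot reach $\partial\cP$ by time $t$, and the inequality holds on all of $[0,t]$. The angles and generator speeds are continuous at clearing. By Lemma~\ref{lem:roa}, the system recovers for every clearing time in $[0,t]$.

On $\cX_t$ we have $\|x-x^0\|_D^2\le t[q^T(x-x^0)+G(x^0)]$. So $\cX_t$ shrinks to $x^0$ as $t\downarrow0$, and $\overline W(t)\to U(x^0)<W_c$. Thus $\tau^*>0$. \hfill$\blacksquare$

\subsection{Proof of the Two-Sided Bounds}
\label{app:two}

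We prove Theorem~\ref{th:two}. Write $A=L+2D/t+M/t^2$ and $Z=Z(t)$.

\emph{Step 1: the swing from above.} Since $\Gamma_t\le py$ on $\cP$, we have $y\ge0$ on $\cX_t$. By \eqref{eq:g}, $\sum_{e\ne\ell}a_e\hat g_e(x_e)\ge\frac12\|x\|_L^2$. Also $y^2\le Z\|x\|_A^2$. Therefore, on $\cP$,
\begin{equation}\label{eq:quad}
2\Gamma_t(x)\le2py-\frac{y^2}{Z}+\frac{\|x\|_M^2}{t^2}.
\end{equation}
Maximizing over $y$ gives $2\psi_t(r)\le p^2Z+r^2/t^2$. The integral that defines $\rho(t)$ is then at least $t\,\mathrm{arsinh}(\rho/(tp\sqrt Z))$. Hence $\rho(t)\le tp\sqrt Z\sinh1$. Substituting this in \eqref{eq:quad} and using $\Gamma_t\ge0$ gives $(y-pZ)^2\le p^2Z^2\cosh^21$. Thus
\begin{equation}\label{eq:up}
0\le y\le c_0pZ(t)\quad\text{on }\cX_t .
\end{equation}
With Lemma~\ref{lem:tube}, this proves the right inequality in (a).

The function $\phi$ increases strictly on $[0,\pi-2\theta]$. If $c_0pZ(t)<y_c$, it follows that $\overline W(t)\le\phi(c_0pZ(t))<W_c$. This proves (b).

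\emph{Step 2: the swing from below.} Let $t_1\in(0,\infty]$ be the first time at which $y=2\pi-2\theta$ or some $x_e$ with $e\ne\ell$ reaches an endpoint of $I_e$. Fix a finite $t\in(0,t_1]$ and put $\bar y=\max_{s\le t}y(s)$. On $[0,t]$, the terms $K$, $N$ and $G$ in \eqref{eq:ea} are nonnegative and their sum is at most $p\bar y$. Integrating \eqref{eq:fault} gives
\begin{equation}\label{eq:mom}
M\dot x(t)+Dx(t)+\int_0^t\nabla G\,ds=t\,p\,b .
\end{equation}
Let $z=A^{-1}b$, so that $b^Tz=\|z\|_A^2=Z$. From $g_e'^2\le2g_e$ we get
\[
(z^T\nabla G)^2\le2G\sum_{e\ne\ell}a_ez_e^2\le\frac{6p\bar y}{\cos\lambda}\|z\|_L^2 .
\]
Multiply \eqref{eq:mom} by $z^T/t$, and use \eqref{eq:cs} and the Cauchy--Schwarz inequality:
\begin{align*}
pZ&\le\frac{\|z\|_M}{t}\sqrt{2K}+\frac{\|z\|_D}{\sqrt t}\sqrt N+\|z\|_L\sqrt{\frac{6p\bar y}{\cos\lambda}}\\
&\le\sqrt Z\,\Big(2K+\frac N2+\frac{6p\bar y}{\cos\lambda}\Big)^{1/2}
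\le\Big(\frac{8p\bar yZ}{\cos\lambda}\Big)^{1/2}.
\end{align*}
Hence
\begin{equation}\label{eq:low}
pZ(t)\le8\bar y/\cos\lambda .
\end{equation}
The hypothesis of (a) implies $t<t_1$, so (a) is proved.

\emph{Step 3: loss of synchronism.} For $t\le t_1$ we have $\bar y<2\pi$, so \eqref{eq:low} gives $t_1\le T(16\pi/\cos\lambda)$. We claim that \eqref{eq:load} implies $\tcr\le t_1$, which proves (c). We may assume that $t_1$ is finite.

At $t_1$ we have $G\le py<2\pi p\le a_e\chi_e$ for all $e\ne\ell$. No surviving line is then at an endpoint, so $y(t_1)=2\pi-2\theta$. Since $\phi(2\pi-2\theta)=0$, \eqref{eq:ea} gives $W(t_1)=-N(t_1)<0$. After clearing, $W$ cannot increase, whereas recovery requires $W\to0$. So the system does not recover if the fault is cleared at $t_1$, which proves the claim.

\emph{Step 4: proof of (d).} If $\ell$ is not a bridge, then $pZ\le p\Omega<y_c/c_0$ for all $t$, and all three times are infinite.

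Let $\ell$ be a bridge, with sides $S_1\ni u$ and $S_2\ni v$. Let $M_i,D_i,K_i,N_i$ be the total inertia, damping, kinetic energy and dissipated energy of $S_i$. Put
\[
H(t)=\sum_{i=1}^2\frac{t^2}{2M_i+tD_i}.
\]
When \eqref{eq:mom} is summed over $S_i$, the line flows cancel. This gives
\begin{align*}
pt&\le\sqrt{2M_iK_i}+\sqrt{tD_iN_i}\\
&\le\sqrt{(2M_i+tD_i)(K_i+N_i)}.
\end{align*}
Since $K+N\le py$ up to time $t_1$, we obtain
\begin{equation}\label{eq:H}
y(t)\ge pH(t)\qquad(t\le t_1).
\end{equation}
Let $\bar t$ solve $pH(\bar t)=2\pi$. By \eqref{eq:H} and Step 3, $\tcr\le t_1\le\bar t<\infty$.

Next we bound $Z$. Give bus $k$ the weight $2d_k/t+m_k/t^2$. For any vector $x$, let $\bar x_i$ be its weighted mean on $S_i$, and write
\[
y=(x_u-\bar x_1)+(\bar x_2-x_v)+\bar x_1-\bar x_2 .
\]
The square of each of the first two terms is at most the largest effective resistance in that side, times that side's part of $\|x\|_L^2$. Each $\bar x_i^2$ is at most the weighted sum of $x_k^2$ over $S_i$, divided by the total weight $(M_i+2tD_i)/t^2$. The Cauchy--Schwarz inequality then gives
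\begin{equation}\label{eq:avg}
y^2\le\Big(\Omega+\sum_{i=1}^2\frac{t^2}{M_i+2tD_i}\Big)\|x\|_A^2 .
\end{equation}
The sum equals $H(4t)/8$. Taking $x=A^{-1}b$ shows that $Z(t)\le\Omega+H(4t)/8$.

Now take $t=y_c\bar t/(4\pi)$. Since $4t\le\bar t$ and $H(s)/s$ is nondecreasing, $pH(4t)\le2y_c$. Thus
\[
pZ(t)\le\frac{y_c}{7}+\frac{y_c}{4}=\frac{11}{28}y_c<\frac{y_c}{c_0},
\]
because $28/11>2.545$. Hence $T(y_c/c_0)\ge y_c\bar t/(4\pi)\ge y_c\tcr/(4\pi)$. \hfill$\blacksquare$

\subsection{Proof of the Comparison with the LMI Certificate}
\label{app:comp}

We prove Theorem~\ref{th:comp}. Suppose that a solution of \eqref{eq:forced} starts at $\xi=0$ and first meets $\partial\cQ$ at time $s$. It is then on the flow-out boundary. If $f_e=g_e'$, integrating \eqref{eq:diss} gives
\begin{equation}\label{eq:budget}
J\le\int_0^sw^2 .
\end{equation}
The same holds for the linear couplings $f_e(z)=z$. Indeed, they lie in the sector, and $g_e(z)\le z^2/2$ implies $V\le V_f$.

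\emph{Part (a).} Let the fault be cleared at a time $\tau<\tau_J$. While the fault-on trajectory is in $\cQ$, Lemma~\ref{lem:tube} and \eqref{eq:up} give $0\le w(t)=\sin(\theta+y)\le\sigma(t)$. After clearing, $w=0$. A first contact with $\partial\cQ$ would thus give $J\le\int_0^\tau\sigma^2<J$. So the trajectory stays in $\cQ$, and it recovers by Lemma~\ref{lem:roa}. Since $\sigma\le1$ and $\sigma(0^+)=\sin\theta<1$, we have $\int_0^J\sigma^2<J$. Hence $\tau_J>J$.

\emph{Part (b).} Apply a constant input $w_0$ to \eqref{eq:forced} on $[0,1]$, with $f_e=g_e'$. The coupling term at any bus is at most $C=2\sum_ea_e$ in absolute value. The operator $m_k\partial_t^2+d_k\partial_t$ has a positive impulse response. Therefore $y(1)\ge c\,(aw_0-C)$, where $c>0$ depends only on $m_u,d_u,m_v,d_v$. Some $w_0$ independent of $\varepsilon$ gives $y(1)>\pi$, and \eqref{eq:budget} yields $J^*\le w_0^2$. This argument also shows that $J$ is always finite.

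As $\varepsilon\to0$, we have $p\to0$ and $\chi_e\to2$. Moreover $\Omega$ stays bounded, and $y_c$ stays away from zero by \eqref{eq:yc}. Since $Z(t)\le t(1/d_u+1/d_v)/2$, Theorem~\ref{th:two}(b) gives $\tau^*\to\infty$. If $\ell$ is not a bridge, \eqref{eq:inf} applies for small $\varepsilon$.

Let $\ell$ be a bridge of least capacity, and put $1/\nu=1/D_1+1/D_2$. By Lemma~\ref{lem:roa}, $W_c\to2a$, so $y_c\to\pi$. On $\cX_t$ we have $2py\ge x^T(L+2D/t)x$. Applying \eqref{eq:avg} with all inertias set to zero gives $y\le2p\Omega+pt/\nu$. Thus $\tau^*\ge\nu(y_c-2p\Omega)/p$, and
\[
\liminf p\tau^*\ge\pi\nu .
\]

Conversely, fix $\eta\in(0,1)$. For small $\varepsilon$, condition \eqref{eq:load} holds. By Steps 3 and 4 of Appendix~\ref{app:two}, $y$ then reaches $\pi+\eta$ at some time $t_\eta<t_1$. From \eqref{eq:H} and $H(t)\ge t/\nu-2\sum_iM_i/D_i^2$, we get $pt_\eta\le(\pi+\eta)\nu+o(1)$.

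Clear the fault at $t_\eta$, and subtract $2\pi$ from all angles in $S_1$. This shift is a symmetry of \eqref{eq:model}. The shifted state lies in $\cP$, and its energy is
\begin{align*}
K+G+ag_\ell(\eta-\pi)&\le p(\pi+\eta)+ag_\ell(\eta-\pi)\\
&\to a(1+\cos\eta)<2a .
\end{align*}
For small $\varepsilon$, the shifted trajectory recovers by Lemma~\ref{lem:roa}. The actual trajectory therefore has $y\to2\pi$, so $\tcr\le t_\eta$. As $\eta$ is arbitrary, $\limsup p\tcr\le\pi\nu$. Together with $\tau^*\le\tcr$, this gives $\tau^*/\tcr\to1$.

\emph{Part (c).} Take $f_e(z)=z$ and $D=0$ in \eqref{eq:forced}. The vector $b$ is nonzero and orthogonal to uniform shifts, so it excites a normal mode of some frequency $\omega>0$. The input $w=\eta\cos\omega t$ produces $y(t)=\eta\,(c\,t\sin\omega t+O(1))$ with $c>0$. Hence $y$ exceeds $\pi$ within a time $O(1/\eta)$, during which $\int w^2=O(\eta)$. By continuous dependence, the same input drives the system out of $\cQ$ for all small $\varepsilon$. By \eqref{eq:budget}, $\limsup J^*=O(\eta)$. Letting $\eta\to0$ gives $J^*\to0$.

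For our bound, note that $\Gamma_t\le py\le p\|x\|_M/\sqrt\mu$ on $\cP$. So $\psi_t(r)\le pr/\sqrt\mu$ and $\rho(t)\le pt^2/(2\sqrt\mu)$. Thus $0\le y\le pt^2/(2\mu)$ on $\cX_t$, which gives $\tau^*\ge t_0:=\sqrt{2\mu y_c/p}$.

For two machines with uniform damping, the post-fault relative motion is
\[
\mu\ddot y+d\dot y+ag_\ell'(y)=0,\qquad d=\mu d_u/m_u .
\]
Its energy $\frac12\mu\dot y^2+ag_\ell(y)$ does not increase. The unstable equilibrium is $y^+=\pi-2\theta$, with $W_c=ag_\ell(y^+)$ and $y_c<y^+$. For $z>0$,
\[
g_\ell(y^++z)-g_\ell(y^+)=-\cos\theta\,(1-\cos z)-\sin\theta\,(z-\sin z),
\]
which is negative. A trajectory that stops beyond $y^+$ therefore has too little energy to cross $y^+$ again. So no trajectory that passes $y^+$ moving forward can recover.

With $d=0$, the fault-on motion is $y=pt^2/(2\mu)$. Clearing at any time slightly after $t_0$ leaves $y\in(y_c,y^+)$, $\dot y>0$ and energy $\phi(y)>W_c$. The trajectory then passes $y^+$ in finite time. By continuous dependence, it also does so for small $d$. Hence $\limsup\tcr\le t_0$, and $\tau^*/\tcr\to1$. \hfill$\blacksquare$

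\end{document}
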